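# A Resolution Limit for Binary Expansion Tests of Conditional Independence in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepBET tests conditional independence through the binary digits of regression residuals. We ask how deep into these digits any test can see. We work in an additive noise model with uniform covariates, standard normal error margins and $p$-smooth regression functions of $d_*$ variables. The alternatives are contingency tables of error digits, with copula density at most two, in which a prescribed interaction is nonzero.

For every interaction, the minimax detection rate is $n^{-1/2}$, up to logarithms, until the depth approaches $\frac{p}{2p+d_*}\log_2 n$. Within $O(\log\log n)$ further digits it deteriorates by the polynomial factor $n^{d_*/(8p+4d_*)}$, so the minimax exponent is discontinuous. For the correlation between two single digits, we find the rate at all larger depths up to logarithms. Such a correlation remains detectable at resolutions polynomially finer than the regression error.

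The lower bounds also hold for the hierarchical interaction models used by DeepBET, and there the jump occurs at the same depth when $2p\ge d_*$.

## 1 Introduction

A common way to decide whether two variables are related beyond a set of confounders is to regress the confounders out and inspect what remains. In the additive noise model (ANM)

$$X=h(Z)+\epsilon,\qquad Y=g(Z)+\nu,\qquad (\epsilon,\nu)\perp\!\!\!\perp Z,$$

conditional independence (CI) of $X$ and $Y$ given $Z$ is equivalent to independence of $\epsilon$ and $\nu$. DeepBET [Yang et al., 2025] estimates $h$ and $g$ by neural networks and applies the binary expansion test of [Zhang, 2019] to the residuals. Its depths $d_1,d_2$ are the numbers of digits examined. They must grow with the sample size $n$ if every form of dependence is to be seen.

[Yang et al., 2025] study null distributions by comparing the residual statistic with an oracle that observes the errors. For smoothness $p$ and intrinsic dimension $d_*$, their Theorem 1 allows depths $o(n^{p/(2p+d_*)})$. Their Theorem 2 allows $d_1+d_2=o(\log_2n^{p/(2p+d_*)})$. This article determines the depth up to which the oracle's power can be retained, and what can be detected beyond it.

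Earlier work falls into three groups.

- **Residual methods.** These attain oracle behavior for a covariance or an empirical copula when the regressions are accurate enough [Gijbels et al., 2015, Shah and Peters, 2020, Tang et al., 2026]. They do not address digits as fine as the regression error.
- **Hardness and minimax results.** These treat unrestricted CI testing [Shah and Peters, 2020], unrestricted copulas [Zhang, 2019], or smoothly varying conditional laws [Neykov et al., 2021]. The difficulty there comes from large families of conditional laws. Our lower bound uses a single known error law under each hypothesis.
- **Variance estimation.** Observations with nearly equal covariates can be used to cancel the regression function [Robins et al., 2008, Shen et al., 2020]. [Aronow and Lopatto, 2026] and [Dobriban et al., 2026] combine such pairs with a correction at a coarser scale. Our upper bounds borrow this two-scale idea.

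To our knowledge, no minimax rate has been available for a binary interaction of growing depth when the regression functions are unknown. The main difficulty is the lower bound. Its prior must be random at every spatial scale, and both hypotheses are mixtures.

We use the second moment method [Ingster and Suslina, 2003] with two draws from the null posterior. The resulting integral describes a gas of charges, which we control by grouping them into clusters across scales. This viewpoint is classical in statistical mechanics [Fröhlich and Spencer, 1981]. A related transition, for recovering a Gaussian field from its fractional part, appears in [Garban and Sepúlveda, 2024]. The estimate needed here is proved from scratch.

Section 2 states the model and the results, Section 3 evaluates the exponents in examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 The detection boundary

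We observe $n$ independent copies of $(X,Y,Z)$ from the ANM. The covariate $Z$ is uniform on $[0,1]^d$ with $d$ fixed. Both errors are standard normal, with distribution function $\Phi$ and density $\varphi$. Fix $p>0$ and put

$$r=n^{-p/(2p+d_*)},\qquad \kappa=d_*/p,\qquad \beta=d_*/\min(p,1).$$

Thus $r$ is the optimal regression rate [Stone, 1982], and $n=r^{-2-\kappa}$. We consider two settings for $h$ and $g$.

**(H)** We have $d=d_*$, and $h,g$ lie in a Hölder ball. They are restrictions of functions on $\mathbb R^{d_*}$ whose derivatives of order less than $p$ are bounded by $B$, and whose derivatives of order $\lceil p\rceil-1$ are Hölder with exponent $p-\lceil p\rceil+1$ and constant $B$.

**(G)** We have $d\ge d_*$, and $h,g$ lie in a uniformly bounded class that contains such a ball in the first $d_*$ coordinates. For $0<\delta<1$, the class has a uniform $\delta$-net of cardinality at most $\exp(C\delta^{-\kappa})$.

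Setting (G) includes the generalized hierarchical interaction models of [Bauer and Kohler, 2019] used by DeepBET, with fixed level and number of summands, bounded components and index vectors, and Lipschitz outer functions. Composing nets for the components gives the required net.

We write $a\lessapprox b$ if $a\le(\log n)^Cb$ for large $n$, and $a\approx b$ if this holds in both directions. Constants depend on the function class, but not on the depths or the interaction.

### 2.1 Binary interactions

Let $A^{(j)}(x)\in\{-1,1\}$ be the $j$th binary digit of $\Phi(x)$. An interaction of depths $d_1\ge d_2\ge1$ is a product $w_1(\epsilon)w_2(\nu)$, where $w_k$ is a product of distinct digits whose deepest member is $A^{(d_k)}$. We call $w_k$ a *single digit* if $w_k=A^{(d_k)}$.

Put $\omega_k=2^{d_k}$. The first $d_k$ digits divide the line into $\omega_k$ cells of equal normal probability. We test

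$$H_0:\ \epsilon\perp\!\!\!\perp\nu\qquad\text{versus}\qquad H_1(\theta):\ |E\,w_1(\epsilon)w_2(\nu)|\ge\theta .$$

Under $H_1(\theta)$, the errors have density $\lambda(x,y)\varphi(x)\varphi(y)$, where $\lambda\le2$ is constant on each of the $\omega_1\omega_2$ product cells. In other words, the dependence is carried by the contingency table of digits. The other interactions of the table are unknown, as are $h$ and $g$.

The risk of a test is the sum of its largest type I and type II error probabilities. Let $\theta_n^*$ be the infimum of those $\theta\le1$ for which some test has risk at most $1/4$, with $\theta_n^*=1$ if there is none. If $h$ and $g$ were known, $\theta_n^*$ would be of order $n^{-1/2}$ at every depth.

### 2.2 The critical depth

Define

$$\bar d_n=\log_2(1/r)=\frac{p}{2p+d_*}\log_2n .$$

**Theorem 1.** *There is a constant $C$ such that the following statements hold for every interaction.*

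*(a) Suppose $d_1\le\bar d_n-C\log\log n$. Then $n\theta_n^{*2}\approx1$ under (H). The same holds under (G) if $2p\ge d_*$.*

*(b) Suppose $d_1\ge\bar d_n+C\log\log n$. Under either (H) or (G),*

$$n^{d_*/(4p+2d_*)}\le\min\{n,\ \omega_1^\kappa,\ r^{-\kappa/2}(\omega_1r)^{\beta/2}\}\lessapprox n\theta_n^{*2}\lessapprox\omega_1^\kappa .$$

*Under (H), also $n\theta_n^{*2}\lessapprox r^{-\kappa/2}(\omega_1r)^{2+\beta/2}$.*

At the smallest depth in part (b), $\omega_1r\approx1$ and the bounds under (H) agree. Hence $\theta_n^*$ rises from $n^{-1/2}$ to $n^{-1/2+d_*/(8p+4d_*)}$, up to logarithms, across $O(\log\log n)$ digits. The location of the jump depends on the larger depth rather than on the sum of the depths.

The lower bound covers every choice of network and every method of combining sample splits. It also limits the oracle comparison of [Yang et al., 2025]. Let $S=\sum_iw_1(\epsilon_i)w_2(\nu_i)$. At the depths in part (b), no statistic $\hat S$ satisfies $\hat S-S=O_p(\sqrt n)$ uniformly over the null and the alternatives, since thresholding $\hat S$ would give a root-$n$ test. A uniform version of that comparison therefore requires $2^{d_1}\lessapprox n^{p/(2p+d_*)}$. A bound of this size on $d_1$ itself is not enough. This conclusion does not preclude a correct null distribution at larger depths.

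### 2.3 Beyond the critical depth

For two single digits, the bounds match at all larger depths.

**Theorem 2.** *Assume (H), let $w_1,w_2$ be single digits, and suppose $d_1\ge\bar d_n+C\log\log n$. Then*

$$n\theta_n^{*2}\approx\min\Big\{n,\ \ \omega_1^\kappa,\ \ r^{-\kappa/2}(\omega_1r)^{(1+\beta)/2}(1\vee\omega_2r)^{1/2},\ \ \omega_2^\kappa(\omega_1/\omega_2)^{(1+\beta)/2}\Big\},$$

*where the last term is included only if $\omega_2r\ge1$. In particular, if $\omega_1=\omega_2=\omega$,*

$$n\theta_n^{*2}\approx\min\{n,\ \omega^\kappa,\ r^{-\kappa/2}(\omega r)^{1+\beta/2}\}.$$

The term $\omega_1^\kappa$ is attained by searching for local polynomials that bring the digits into alignment. The next term is attained by comparing pairs of nearby observations, whose digits are misaligned by the same unknown amount. The last term combines the two methods.

**Corollary 1.** *Assume (H), take single digits with $d_1=d_2=\lfloor x\log_2n\rfloor$ for a fixed $x>0$, and fix a sufficiently small $\theta>0$. The minimax risk tends to zero if $x<x^*$ and to one if $x>x^*$, where*

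$$x^*=\max\Big\{\frac p{d_*},\ \frac p{2p+d_*}+\frac{4p+d_*}{(2p+d_*)(2+\beta)}\Big\}.$$

## 3 Numerical examples

The table evaluates these formulas under (H) for single digits of equal depth. Depths are in units of $\log_2n$, and logarithmic factors are omitted.

| $(p,d_*)$ | Critical depth | $\theta_n^*$ just before | $\theta_n^*$ just after | Last detectable depth |
|---|---|---|---|---|
| $(1,1)$ | $1/3$ | $n^{-1/2}$ | $n^{-5/12}$ | $1$ |
| $(1,2)$ | $1/4$ | $n^{-1/2}$ | $n^{-3/8}$ | $5/8$ |
| $(2,4)$ | $1/4$ | $n^{-1/2}$ | $n^{-3/8}$ | $1/2$ |
| $(2,8)$ | $1/6$ | $n^{-1/2}$ | $n^{-1/3}$ | $3/10$ |

The two middle rows have the same regression rate but different last depths. Thus the regression rate determines the jump, but it does not determine the boundary beyond it.

## 4 Discussion

The quantity $\log_2n^{p/(2p+d_*)}$, which appears in a sufficient condition for DeepBET, marks an information limit in the models above. Root-$n$ power survives, up to logarithms, almost to this depth, and no procedure preserves it much further.

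The lower bounds remain valid in any larger model, including models with unknown margins or an unknown covariate law. The upper bounds use the known normal margins, uniform design and function class. They are attained by the tests in the Appendix, and we do not claim that DeepBET attains them.

We have not determined the behavior inside the critical window, the full boundary for products of several digits, or the full boundary under (G).

## Appendix A. Proofs

Throughout, $L=\log n$ and $n$ is large. The Fourier transform is $\mathcal Ff(t)=\int f(x)e^{-itx}dx$.

When discussing one margin we drop its index. Its cells are $I_j=(x_{j-1},x_j]$, where $x_j=\Phi^{-1}(j/\omega)$, and $w=W_j$ on $I_j$. Since $w$ contains the deepest digit,

$$W_{2j-1}=-W_{2j}.\tag{1}$$

Put $\gamma_k=\omega_k$ if $w_k$ is a single digit, and $\gamma_k=1$ otherwise. Define

$$U_-(\rho)=(\omega_1\rho)^\beta\prod_{k=1}^2(1\vee\gamma_k\rho),\qquad U_+(\rho)=(\omega_1\rho)^\beta\prod_{k=1}^2\frac{(1\vee\omega_k\rho)^2}{1\vee\gamma_k\rho}.$$

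When $\omega_1r\ge1$, let

$$N_\pm=\min\Big\{r^{-\kappa/2}U_\pm(r)^{1/2},\ \min_{1/\omega_1\le\rho\le r}\rho^{-\kappa}U_\pm(\rho)^{1/2}\Big\}.$$

Since $\beta\ge\kappa$, we have $\omega_1^{\kappa/2}\le N_\pm\le\omega_1^\kappa$.

### A.1 Oscillation of the digits

**Lemma 1.** *Let $w$ be a single digit, $I$ a compact interval not containing zero, and $a\in C^1(I)$. Then*

$$\|\mathcal F(wa1_I)\|_\infty\le C\Big(\sup_I|a|+\int_I|a'|\Big)\Big(\omega\min_{x\in I}|x|\varphi(x)\Big)^{-1/2}.$$

**Proof of Lemma 1:** Van der Corput's lemma [Stein, 1993, Chapter VIII] bounds $|\int_Iae^{i\phi}|$ by $C(\sup_I|a|+\int_I|a'|)(\min_I|\phi''|)^{-1/2}$. Expand the square wave in $L^2(I)$ as $w=\sum_{j\text{ odd}}c_je^{i\pi j\omega\Phi}$, with $|c_j|\le1/|j|$. The phase $\pi j\omega\Phi(x)-tx$ has second derivative of modulus $\pi|j|\omega|x|\varphi(x)$. The claim follows because $\sum|j|^{-3/2}$ converges. ∎

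**Lemma 2.** *There are $\omega_0,c>0$ with the following property. If $\omega\ge\omega_0$, there is a function $v$, constant on cells and supported in $[0.1,2]$, such that*

$$|v|\le1,\qquad Ev(\epsilon)=0,\qquad Ev(\epsilon)w(\epsilon)\ge c,\qquad\|\mathcal Fv\|_\infty^2\le C/\gamma .$$

*Moreover, $|\mathcal Fv(t)|\le C_A\omega^{-A}$ for $|t|\le c\omega$ and every $A$.*

**Proof of Lemma 2:** Extend $W$ periodically, so that $W_j=\sum_\xi b_\xi e^{i\xi j}$ with $\omega$ frequencies $\xi\in(-\pi,\pi]$ and $|b_\xi|\le1$. Take a real even Schwartz function $\psi_0$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. For a small constant $\delta$, set

$$W'_j=W_j-\sum_l\delta\psi_0(\delta l)W_{j-l}=\sum_\xi\{1-\mathcal F\psi_0(\xi/\delta)\}b_\xi e^{i\xi j}.$$

By (1), the partial sums of $W$ are bounded. Summation by parts gives $|W_j'-W_j|\le C\delta\le1/2$. For a single digit, $W'=W$.

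Choose a nonzero smooth $\chi$ with $0\le\chi\le1$ and support in $[0.6,0.9]$. On $I_j$ let $v=\frac12\chi(j/\omega)(W_j'-b)$, where $b$ is chosen so that $Ev(\epsilon)=0$.

Write $Q=\Phi^{-1}$. The contribution of $W'$ to $\mathcal Fv(t)$ is an average over $y\in[0,1]$ of a sum of at most $\omega$ bounded multiples of

$$\frac1\omega\sum_je^{i\xi j}F(j/\omega)=\sum_{l\in\mathbb Z}\int F(u)e^{i\omega(\xi+2\pi l)u}du,\qquad\delta\le|\xi|\le\pi .$$

Here $F(u)=\chi(u)Q'(u-y/\omega)e^{-itQ(u-y/\omega)}$, and the identity is Poisson summation. For $|t|\le c\omega$, the total phase has derivative at least $\omega|\xi+2\pi l|/2$ in modulus, and its higher derivatives are $O(\omega)$. Repeated integration by parts makes the sum $O(\omega^{-A})$ for every $A$. Taking $F=\chi$ gives $b=O(\omega^{-A})$ as well.

This proves the last assertion. It also gives $|v|\le1$ and $vw\ge\chi(j/\omega)/8$ on $I_j$ for large $\omega$. Finally, $\|\mathcal Fv\|_\infty\le2$ in general. For a single digit, $v=\frac12w\,\chi(\Phi)+O(1/\omega)$ on $[0.1,2]$, and Lemma 1 applies. ∎

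### A.2 The lower bound

It suffices to consider (H) with an arbitrary radius $B$, so let $d=d_*$. Distances between covariates are in the maximum norm. Assume $\omega_1r\ge L^4$.

Let $\ell_0$ be the largest power of two with $\ell_0^p\le r$. Let $\ell$ be the smallest power of two with $\ell^p\ge L^3/\omega_1$ and $\ell^d\ge n^{-4}$. Then $\ell\le\ell_0$. The *scales* are the $O(L)$ powers of two in $[\ell,\ell_0]$.

Let $\psi$ be the centered tensor product cardinal B-spline of order $J=\lceil p\rceil+2$. For $a\in\mathbb Z^d$, the function $\psi_{s,a}(z)=\psi(Jz/s-a)$ is nonnegative and supported in a cube of side $s$ centered at $z_{s,a}=sa/J$. Also,

$$\sum_a\psi_{s,a}(z)=1,\qquad\sum_az_{s,a}\psi_{s,a}(z)=z.\tag{2}$$

With $\sigma=L^{-2}$ and independent standard normal coefficients, the prior is

$$h=\sigma\sum_ss^p\sum_a\xi_{s,a}\psi_{s,a},\tag{3}$$

where we keep the terms whose support meets the unit cube. For positions $z_1,\dots,z_m$ and real charges $t_1,\dots,t_m$, put

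$$\mathcal E(z,t)=\operatorname{Var}\sum_it_ih(z_i)=\sigma^2\sum_ss^{2p}\sum_a\Big(\sum_it_i\psi_{s,a}(z_i)\Big)^2 .$$

**Lemma 3.** *Let $\mu_1,\mu_2$ be measures on $\mathbb R$ of mass at most $C$, with $\mu_1$ supported in $\{|t|\ge c\omega_1\}$. Suppose $\mu_k$ has density at most $C/\gamma_k$; this is not required of $\mu_2$ when $\omega_2<\omega_0$. Put $\bar N=\min(N_-,n^2)$. There is $C'$ such that, for every $m\ge1$,*

$$\mathcal J_m:=\int e^{-\mathcal E(z,t)/2-\mathcal E(z,t')/2}\prod_{i=1}^mdz_i\,\mu_1(dt_i)\,\mu_2(dt'_i)\le m!\,(L^{C'}/\bar N)^m,$$

*where each $z_i$ ranges over $[0,1]^d$.*

**Proof of Lemma 3:**

*Step 1: Clusters must be nearly neutral.* An $s$-cluster is a connected component of the graph on $\{1,\dots,m\}$ that joins $i,j$ when $|z_i-z_j|\le s$. Each $\psi_{s,a}$ meets at most one $s$-cluster. A cluster $S$ meets at most $C|S|$ of these functions, and their centers are within $|S|s$ of any point of $S$. By (2) and Cauchy–Schwarz,

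$$\mathcal E(z,t)\ge c\sigma^2\sum_s\sum_{s\text{-clusters }S}\frac{s^{2p}}{|S|^3}\Big\{\Big(\sum_{i\in S}t_i\Big)^2+s^{-2}\Big|\sum_{i\in S}t_i(z_i-z_{i_0})\Big|^2\Big\}.\tag{4}$$

The point $i_0\in S$ may be chosen separately in each term.

*Step 2: Encoding a configuration.* All choices below follow a fixed ordering. In each $\ell$-cluster $F$, choose a spanning tree with edges of length at most $\ell$, and a root $i_F$. If $|F|\ge2$, mark one leaf $j_F\ne i_F$. Call the remaining vertices ordinary.

Now pass through the scales in increasing order. A $2s$-cluster is a union of $s$-clusters, each already carrying a rooted tree. Call two of these adjacent if their distance is at most $2s$. Choose a spanning tree of this adjacency graph, rooted at a largest $s$-cluster.

Attach the root of every other $s$-cluster $S$ to an unmarked point of its parent cluster, by an edge of length at most $3|S|s$. This is possible because a marked point can be replaced by its parent, which is unmarked and within distance $\ell$. If the root just attached is $i_F$, record $S_F=S$ and $s_F=s$. If $i_F$ is never attached, let $S_F$ be its $\ell_0$-cluster and put $s_F=\ell_0$.

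The resulting forest has three properties.

1. Marked points remain leaves.
2. If $j_F\in S_{F'}$ and $F'\ne F$, then $s_F<s_{F'}$. Indeed, $i_F$ belongs to $S_{F'}$ but is no longer its root.
3. Sets $S_F$ with different indices are disjoint or nested. In the nested case, the larger has at least twice the size of the smaller.

By the third property, the sets with size in $[2^j,2^{j+1})$ are disjoint. Therefore

$$\sum_F\log_2|S_F|\le m\sum_{j\ge0}(j+1)2^{-j}=4m.\tag{5}$$

The *type* of a configuration consists of the rooted forest, the role of each vertex and the scales $s_F$. The type determines each $F$. It also determines $S_F$, which is the component of $i_F$ after deleting the parent edges of all $i_{F'}$ with $s_{F'}\ge s_F$. By Cayley's formula, the number of types is at most

$$(m+1)^{m-1}(CL)^m\le m!\,(eCL)^m.$$

*Step 3: Integrating the marked points.* Fix a type, and retain only the edge length restrictions on the positions. For a singleton $F$, the term $(\ell,F)$ of (4) gives a factor at most

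$$\exp(-c\sigma^2\ell^{2p}\omega_1^2)\le e^{-cL^2}\le1/\bar N .$$

For every other $F$, keep the term $(s_F,S_F)$ of (4), with $i_0=i_F$. For the charges $t'$, keep only the first square in that term.

Integrate the variables $(z_j,t_j,t'_j)$, $j=j_F$, in decreasing order of $s_F$. Each bound below is uniform in the other variables. By the first two properties, the variables being integrated therefore occur only in the factor of $F$ and in their own edge restriction.

Write $\rho=s_F^p$ and $R_F=(L|S_F|)^C$, where $C$ may increase from line to line.

- If $p>1$, the second square in (4) is Gaussian in $z_j$, with coefficient $|t_j|\ge c\omega_1$. Its integral is at most $R_F(s_F^{1-p}/\omega_1)^d$.
- If $p\le1$, the edge restriction gives $(2\ell)^d\lessapprox\omega_1^{-\kappa}+n^{-4}$.

In both cases the bound is $R_F\{\rho^\kappa(\omega_1\rho)^{-\beta}+n^{-4}\}$. The first square in (4), together with the mass and density bounds, makes the two charge integrals at most $R_F/(1\vee\gamma_k\rho)$ for $k=1,2$. Thus the marked point contributes at most

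$$R_F\{\rho^\kappa/U_-(\rho)+n^{-4}\}.$$

*Step 4: Integrating the rest.* Each remaining charge contributes a constant. Integrate the remaining positions from the leaves to the roots. An ordinary vertex contributes $(2\ell)^d\lessapprox1/\bar N$. A vertex $i_F$ contributes at most one, and at most $(6|S_F|)^d\rho^\kappa$ if $s_F<\ell_0$.

Consequently a pair $(i_F,j_F)$ contributes at most

$$R_F\{\rho^{2\kappa}/U_-(\rho)+n^{-4}\}\quad\text{if }s_F<\ell_0,\qquad R_F\{r^\kappa/U_-(r)+n^{-4}\}\quad\text{if }s_F=\ell_0.$$

Both expressions are at most $2R_F/\bar N^2$. By (5), the integral for one type is at most $(L^C/\bar N)^m$. Summing over types completes the proof. ∎

**Proposition 1.** *There are $c_0,C>0$ such that, under (H) or (G), every test has risk at least $1-o(1)$ if $\omega_1r\ge L^4$, $\theta\le c_0$ and $n\theta^2\le L^{-C}N_-$.*

**Proof of Proposition 1:**

*Step 1: The two mixtures.* First suppose $\omega_2\ge\omega_0$, and take $v_1,v_2$ from Lemma 2. Draw $h,g$ independently from (3). Let $Q_0$ be the law of the sample with independent errors, and let $Q_1$ be its law with

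$$\lambda(x,y)=1+\vartheta v_1(x)v_2(y).$$

Here $\vartheta$ is a constant multiple of $\theta$, large enough to put this error law in $H_1(\theta)$. Choose $c_0$ so that $\vartheta\le1/2$.

There are polynomially many coefficients in (3). With probability tending to one, all are $O(\sqrt L)$, and the Hölder norm of $h$ is then $O(\sigma L^{3/2})=o(1)$. Restricting the prior to the ball thus changes each mixture by $o(1)$ in total variation. It remains to show that $\mathrm{TV}(Q_0,Q_1)\to0$.

Let $\Sigma$ be the prior covariance of $(h(Z_i))_{i\le n}$ given the design. Then

$$0\le\Sigma_{ij}\le C\sigma^2r^2\,1\{|Z_i-Z_j|\le\ell_0\}.$$

By Chernoff's bound, with probability tending to one every point has at most $Cnr^\kappa=Cr^{-2}$ neighbors within distance $\ell_0$. Bounding row sums shows that $\mathcal Z=\{\Sigma\preceq I\}$ has probability tending to one.

*Step 2: Two posterior draws.* The likelihood ratio is

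$$\Lambda=\frac{dQ_1}{dQ_0}=E_{Q_0}\Big[\prod_i\{1+\vartheta v_1(\epsilon_i)v_2(\nu_i)\}\,\Big|\,\text{data}\Big].$$

To compute its square, take two conditionally independent draws $\epsilon,\epsilon^*$ of the first error vector from its posterior under $Q_0$. The posterior covariance is $\Gamma=\Sigma(I+\Sigma)^{-1}$.

Given only the design, the two draws are jointly Gaussian and each is $N(0,I)$. Their difference $D=\epsilon^*-\epsilon$ is $N(0,2\Gamma)$. Their average is independent of $D$ and has covariance $I-\Gamma/2\succeq I/2$. We may therefore write

$$\epsilon=\eta+\zeta-D/2,\qquad\epsilon^*=\eta+\zeta+D/2,$$

where $\eta\sim N(0,I/2)$ and $\eta,\zeta,D$ are independent. The second error vector gives an independent triple $\eta',\zeta',D'$. On $\mathcal Z$ we have $2\Gamma\succeq\Sigma$.

*Step 3: Integrating the independent noise.* For scalar $\eta\sim N(0,1/2)$, Lemma 2 and Fourier inversion give $\sup_x|Ev_1(\eta+x)|=O(n^{-2})$. For either margin,

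$$R_\zeta(D):=Ev(\eta+\zeta-D/2)v(\eta+\zeta+D/2)=\int a_\zeta(t)e^{itD}dt,$$

where

$$a_\zeta(t)=\frac1{4\pi^2}\int\mathcal Fv(y/2-t)\,\mathcal Fv(y/2+t)\,e^{iy\zeta-y^2/4}dy .$$

This identity is immediate for Schwartz functions and extends to $v\in L^2$ by continuity. Uniformly in $\zeta$,

$$|a_\zeta(t)|\le\bar a(t):=\int|\mathcal Fv(t+y/2)|^2e^{-y^2/4}dy .$$

Plancherel's identity and Lemma 2 give $\int\bar a\le C$ and $\bar a\le C/\gamma$.

For the first margin, the integral of $\bar a$ over $|t|<c\omega_1/2$ is $O(n^{-2})$. Remove these frequencies from $R_\zeta$ and call the resulting real function $\tilde R_\zeta$. Let $\mu_1$ be $\bar a(t)dt$ restricted to the remaining frequencies. For the second margin, write $R'$ for the untruncated function and let $\mu_2$ be the full measure $\bar a(t)dt$.

Integrating $\eta$ and $\eta'$ coordinate by coordinate gives

$$E_{Q_0}(\Lambda^2\mid Z_1,\dots,Z_n)=E\prod_i\{1+\vartheta^2\tilde R_{\zeta_i}(D_i)R'_{\zeta_i'}(D_i')+O(n^{-2})\}.$$

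The remainders are uniform, and each factor is at least $1/2$. Removing them therefore costs a factor $1+O(1/n)$.

Expand the product over subsets of observations. On $\mathcal Z$, $Ee^{it^\top D}=e^{-t^\top\Gamma t}\le e^{-t^\top\Sigma t/2}$, and likewise for $D'$. After averaging over the design, Lemma 3 gives

$$E_{Q_0}\Lambda^21_{\mathcal Z}\le\{1+o(1)\}\Big\{1+\sum_{m=1}^n\frac{(n\vartheta^2)^m}{m!}\mathcal J_m\Big\}=1+o(1),$$

because $n\vartheta^2L^{C'}/\bar N\to0$. Both mixtures have the same design law. Hence $E_{Q_0}(\Lambda-1)^21_{\mathcal Z}\to0$, and $\mathrm{TV}(Q_0,Q_1)\to0$.

If $\omega_2<\omega_0$, take $g=0$ and $v_2=w_2$. The same proof applies with $R'\equiv1$ and $\mu_2$ a unit mass at zero. ∎

### A.3 The upper bounds

The bounds to be proved are nontrivial only if $\omega_1\le n^{2/\kappa}$, which we now assume. We also assume $\theta\ge n^{-1/2}$, and put $A=2+2/\kappa$.

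**Lemma 4.** *There are a constant integer $q$ and functions $\tilde w_k$, with $\|\tilde w_k\|_\infty\lessapprox1$ and total variation $\lessapprox\omega_k$, that are constant on each half-line outside $[-C\sqrt L,C\sqrt L]$ and have the following properties. Put*

$$b_k(u)=E\tilde w_k(\epsilon+u),\qquad K(u_1,u_2)=\operatorname{Cov}\{\tilde w_1(\epsilon+u_1),\tilde w_2(\nu+u_2)\}.$$

*(i) The function $b_k$ has Lipschitz constant $\lessapprox1$, and $|b_k(u)|\le n^{-A}$ for $|u|\le r^{1/2}$.*

*(ii) Let $0<\tau_k\le\min\{1/(4\omega_k),r^{1/2}\}$, and let $\Delta$ be a random vector with $|\Delta_k|\le\tau_k$. Under $H_1(\theta)$, the root mean square of $u\mapsto EK(u+\Delta)$ over $T=[\tau_1,2\tau_1]\times[\tau_2,2\tau_2]$ is at least $c\theta$. So is its largest modulus on the regular $(q+1)\times(q+1)$ grid in $T$.*

*(iii) Let $|a|\le3rL$ and $0<\rho\le2rL$. If $u,u'$ are independent and uniform on $[-3\rho,3\rho]$, then*

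$$E_{u,u'}\big[\{E_\epsilon\tilde w_k(\epsilon+a+u)\tilde w_k(\epsilon+a+u')\}^2\big]\lessapprox(1\vee\gamma_k\rho)^{-1}.$$

**Proof of Lemma 4:** For fixed $j$, the conditional means $E(\epsilon^j\mid\epsilon\in I_i)$ are monotone in $i$ on each side of zero and have modulus $\lessapprox1$. By (1), $|Ew(\epsilon)\epsilon^j|\lessapprox1/\omega$.

The last cell begins at $x_*=x_{\omega-1}\le C\sqrt L$. On $I_*=[x_*+1/L,x_*+2/L]$ we have $\varphi\ge c/\omega$. Let $P$ be the polynomial of degree at most $q$ with

$$\int_{I_*}P(x)x^jdx=-Ew(\epsilon)\epsilon^j,\qquad0\le j\le q.$$

Rescaling $I_*$ shows that $|P|+|P'|\lessapprox1/\omega$ there. Set $\tilde w=w+P1_{I_*}/\varphi$. This function has the stated bounds and the same cell means as $w$. It is orthogonal to polynomials of degree at most $q$ under the normal law.

(i) Write $b(u)=\int\tilde w(x)\varphi(x-u)dx$. Each derivative has modulus $\lessapprox1$, and those of order at most $q$ vanish at zero. Taylor's theorem proves the claim for large $q$.

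(ii) Let $\lambda_{ij}$ be the cell values of $\lambda$. Then

$$K(u)=\sum_{i,j}(\lambda_{ij}-1)\alpha_{1,i}(u_1)\alpha_{2,j}(u_2),\qquad\alpha_j(u)=\int_{I_j}\tilde w(x+u)\varphi(x)dx.$$

Cells have length greater than $1/\omega$. For $0\le u\le\min(1/\omega,1/L)$, it follows that

$$\alpha_j(u)=\frac{W_j}\omega+(W_{j+1}-W_j)\{\Phi(x_j)-\Phi(x_j-u)\}\quad(j<\omega),$$

$$\alpha_\omega(u)=\frac{W_\omega}\omega+\int_{I_*}\frac{P(x)}{\varphi(x)}\varphi(x-u)dx .$$

Thus, on $[0,3\tau_1]\times[0,3\tau_2]$, the derivatives of $K$ of order $q+1$ have modulus $\lessapprox\omega_1\omega_2$. For a large constant $q$, the function $K$ is within $n^{-A}$ of its one-sided Taylor polynomial $P_0$ on this box. Also $|P_0(0)|=|K(0)|\ge\theta$.

Rescale the coordinates by $\tau_1,\tau_2$. On polynomials of degree at most $q$, the map $P_0\mapsto EP_0(\cdot+\Delta)$ is the identity plus a bounded map that lowers the degree. Its inverse is therefore bounded uniformly over the laws of $\Delta$. Equivalence of norms on this finite-dimensional space proves (ii).

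(iii) The bound $\lessapprox1$ is immediate, so consider a single digit. Put $a_0=a+(u+u')/2$, $y=u'-u$ and $f=\tilde w\sqrt{\varphi(\cdot-a_0)}$. The inner expectation equals

$$e^{y^2/8}\int f(x-y/2)f(x+y/2)dx.$$

By Plancherel's identity, the expression in (iii) is at most $C\rho^{-1}\sup_{|a_0|\le9rL}\|\mathcal Ff\|_4^4$.

Divide $\{1/\omega\le|x|\le x_*\}$ into $O(L)$ intervals on each of which $|x|$ and $\varphi(x)$ vary by at most a factor of two. On such an interval $I$, Lemma 1 gives

$$\|\mathcal F(f1_I)\|_\infty^2\le\frac C{\omega\min_I|x|},\qquad\text{while}\qquad\|f1_I\|_2^2\le\min_I|x|.$$

The remaining piece has $L^1$ norm $\lessapprox1$ and squared $L^2$ norm $\lessapprox1/\omega$. Hence every piece $f_0$ satisfies

$$\|\mathcal Ff_0\|_4^4\le2\pi\|\mathcal Ff_0\|_\infty^2\|f_0\|_2^2\lessapprox1/\omega.$$

Minkowski's inequality finishes the proof. ∎

**Proposition 2.** *Under (H), there are tests with risk tending to zero if $n\theta^2\ge L^CN$. One may take $N=1$ if $\omega_1rL\le1/8$, $N=r^{-\kappa/2}$ if $\omega_1r\le1$, and $N=N_+$ if $\omega_1r\ge1$.*

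**Proof of Proposition 2:**

*Step 1: Preliminary estimates.* Use half of the sample to estimate, by sample means, the Legendre coefficients of $h$ and $g$ of degree less than $p$ on cubes of side comparable to $r^{1/p}$. Taylor's theorem and Bernstein's inequality give uniform error $O(r\sqrt L)$ with probability tending to one. Project onto a finite $r$-net of the Hölder ball. This gives $\hat h,\hat g$ in the ball with uniform errors at most $rL$. Condition on these estimates.

*Step 2: A test for one candidate.* Fix $\rho\le2rL$ and put $\tau_k=\min\{\rho,1/(4\omega_k)\}$. Divide a cube $\Omega$ into $G$ subcubes of volume $V$.

A candidate is a pair $(h_0,g_0)$ for which both components of $\Delta=(h-h_0,g-g_0)$ are bounded by $3rL$ on $\Omega$. Call it *good* if both components are bounded by $\rho$ and have oscillation at most $\tau_1$ on every subcube.

For a subcube $Q$ and $u\in[-3\rho,3\rho]^2$, define

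$$\Psi_i(Q,u)=1\{Z_i\in Q\}\,\tilde w_1(X_i-h_0(Z_i)+u_1)\,\tilde w_2(Y_i-g_0(Z_i)+u_2).$$

Inner products sum over $Q$ and average over $u$. By Lemma 4(i),

$$E\Psi_i(Q,u)=V\{E[K(u+\Delta(Z))\mid Z\in Q]+O(n^{-A})\}.$$

For a good candidate under $H_1(\theta)$, apply Lemma 4(ii) on each subcube, after subtracting the value of $\Delta$ at its center. The translated box lies in $[-3\rho,3\rho]^2$, so

$$\|E\Psi_i\|^2\ge M:=cGV^2\theta^2\tau_1\tau_2/\rho^2 .$$

Under $H_0$, $K=0$, and every candidate has $\|E\Psi_i\|^2\le M/4$.

Next let $H^2=E\langle\Psi_1,\Psi_2\rangle^2$. The inner product vanishes unless the covariates share a subcube, which has probability $GV^2$. Given the covariates, it is a function of $(\epsilon_1,\epsilon_2)$ times a function of $(\nu_1,\nu_2)$. Since $\lambda\le2$, we may treat these pairs as independent at the cost of a factor of four. Expanding the squares and applying Cauchy–Schwarz and Lemma 4(iii) gives

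$$H^2\lessapprox GV^2\prod_k(1\vee\gamma_k\rho)^{-1}.$$

On $n'$ fresh observations, average $\langle\Psi_i,\Psi_j\rangle$ over distinct pairs. This statistic has mean $\|E\Psi_1\|^2$. Since $H$ is the Hilbert–Schmidt norm of $E\Psi_1\otimes\Psi_1$, its variance is at most

$$4\|E\Psi_1\|^2H/n'+4H^2/n'^2 .$$

Reject when it exceeds $M/2$. If $M\ge CH/n'$, Chebyshev's inequality bounds each relevant error probability by $1/4$. A majority vote over $\lceil L^2\rceil$ disjoint subsamples reduces this to $e^{-cL^2}$.

We may therefore use polynomially many candidates and reject if any of them rejects. Provided one is good, the risk tends to zero when

$$n\theta^2\ge L^C(|\Omega|V)^{-1/2}\prod_k\frac{1\vee\omega_k\rho}{(1\vee\gamma_k\rho)^{1/2}}.\tag{6}$$

*Step 3: Choice of candidates.* If $\omega_1rL\le1/8$, take $\Omega=[0,1]^d$, $G=1$, $\rho=2rL$ and the candidate $(\hat h,\hat g)$. It is good, and (6) gives $N=1$.

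For the other cases, suppose a difference $f$ of two members of the ball is bounded by $\rho$ on a cube of side at least $c\rho^{1/p}$. On this cube,

$$|f(z)-f(z')|\le C\rho\,(|z-z'|/\rho^{1/p})^{\min(p,1)}.$$

For $p\le1$, this is the Hölder condition. For $p>1$, the Taylor polynomial at $z$ is $O(\rho)$ on a cube of side comparable to $\rho^{1/p}$ containing $z$, so its gradient at $z$ is $O(\rho^{1-1/p})$. The oscillation requirement therefore holds with

$$V\asymp\rho^\kappa(1\vee\omega_1\rho)^{-\beta}.$$

First take the whole cube, $\rho=rL$ and the candidate $(\hat h,\hat g)$. Then (6) gives $r^{-\kappa/2}$ when $\omega_1r\le1$, and $r^{-\kappa/2}U_+(r)^{1/2}$ otherwise.

Finally, for $1/\omega_1\le\rho\le r$, take $\Omega$ of side $c\rho^{1/p}$. Discretizing Taylor coefficients gives a $\rho$-net for the ball on $\Omega$, of polynomial size and with centers in the ball. Retain the pairs within $2rL$ of $(\hat h,\hat g)$ on $\Omega$. All are candidates, and at least one is good. Now (6) gives $\rho^{-\kappa}U_+(\rho)^{1/2}$. ∎

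**Proposition 3.** *Under (G), $n\theta_n^{*2}\lessapprox\omega_1^\kappa$ if $\omega_1r\ge1$. Also, $n\theta_n^{*2}\lessapprox1$ if $2p\ge d_*$ and $\omega_1rL^3\le1/4$.*

**Proof of Proposition 3:** For a bounded regression function and normal errors, least squares over a finite bounded class $\mathcal N$ has expected squared $L^2$ error at most

$$C\Big\{\min_{f\in\mathcal N}\|f-h\|_2^2+\frac{1+\log|\mathcal N|}n\Big\}$$

[Schmidt-Hieber, 2020, Lemma 4]. Apply this to an $r$-net on half of the sample. With probability tending to one, $\hat h,\hat g$ have $L^2$ errors at most $rL$.

For a pair $(h_0,g_0)$ with $L^2$ errors at most $3rL$, let $S(u)$ be the average over the other half of

$$\{\tilde w_1(X_i-h_0(Z_i)+u_1)-b_1(u_1)\}\{\tilde w_2(Y_i-g_0(Z_i)+u_2)-b_2(u_2)\}.$$

Put $\Delta=(h-h_0,g-g_0)$ and $\bar K(u)=EK(u+\Delta(Z))$, so that $\bar K=0$ under $H_0$. The Lipschitz bound in Lemma 4(i) gives

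$$|ES(u)-\bar K(u)|\lessapprox r^2.\tag{7}$$

For the first claim, take $\tau_1=\tau_2=1/(4\omega_1)$. Use all pairs from a uniform $\tau_1$-net that are within $2rL$ of $(\hat h,\hat g)$ in $L^2$, and all shifts in the grid of Lemma 4(ii). Under $H_1(\theta)$, some pair and shift have $|\bar K(u)|\ge c\theta$. By Hoeffding's inequality, with probability tending to one all sampling errors are $\lessapprox(\omega_1^\kappa/n)^{1/2}$. This quantity is at least $r$, so it also dominates (7). Thresholding the largest $|S(u)|$ proves the claim.

For the second claim, use only $(\hat h,\hat g)$. Let $K_\tau$ be the convolution of $K$ with $N(0,\tau^2I_2)$, where $\tau=rL^2$. Truncate this normal vector at $\tau L$ and apply Lemma 4(ii). Under $H_1(\theta)$, we obtain $\|K_\tau\|_\infty\ge c\theta$.

The $j$th derivative of $K_\tau$ in either coordinate is bounded by $\|K\|_\infty\sqrt{j!}\,\tau^{-j}$. The Landau–Kolmogorov inequality on the line states that $\|f'\|_\infty\le2\|f\|_\infty^{1-1/j}\|f^{(j)}\|_\infty^{1/j}$. Taking $j=\lceil L\rceil$ gives

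$$\|\nabla K_\tau\|_\infty\le C\sqrt L\,\tau^{-1}\|K_\tau\|_\infty .$$

Since $E|\Delta(Z)|\le2rL$, it follows that

$$\|\bar K\|_\infty\ge\|EK_\tau(\cdot+\Delta(Z))\|_\infty\ge\tfrac12\|K_\tau\|_\infty\ge c\theta .$$

The function $\bar K$ has Lipschitz constant $\lessapprox\omega_1$, by the variation bound in Lemma 4. It is $O(e^{-cL^2})$ outside $[-L,L]^2$, because $\Delta$ is bounded and each $\tilde w_k$ is constant in its tails. A grid of polynomial size therefore contains a shift with $|\bar K(u)|\ge c\theta$. On this grid the sampling errors are $\lessapprox n^{-1/2}$. So is (7), since $r^2\le n^{-1/2}$ when $2p\ge d_*$. Thresholding the maximum completes the proof. ∎

### A.4 Proofs of the main results

**Proof of Theorem 1:** Take $h=g=0$ and $\lambda=1+\theta w_1w_2$. The chi-square divergence from the null is $(1+\theta^2)^n-1$, so $\theta_n^*\ge cn^{-1/2}$. Propositions 2 and 3 give the upper bounds in (a).

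For (b), use $U_-(\rho)\ge(\omega_1\rho)^\beta$ in Proposition 1. The function $\rho^{-\kappa}(\omega_1\rho)^{\beta/2}$ is a power of $\rho$, so its minimum is attained at an endpoint. Hence

$$N_-\ge\min\{\omega_1^\kappa,r^{-\kappa/2}(\omega_1r)^{\beta/2}\}\ge r^{-\kappa/2}=n^{d_*/(4p+2d_*)}.$$

The upper bounds follow from Propositions 2 and 3, since $N_+\le\omega_1^\kappa$ and $U_+(r)\le(\omega_1r)^{\beta+4}$. ∎

**Proof of Theorem 2:** For single digits and $\rho\ge1/\omega_1$,

$$U_-(\rho)=U_+(\rho)=(\omega_1\rho)^{1+\beta}(1\vee\omega_2\rho).$$

Propositions 1 and 2 therefore give $n\theta_n^{*2}\approx\min(n,N_-)$. The function $\rho^{-\kappa}U_-(\rho)^{1/2}$ is piecewise a power. Its minimum on $[1/\omega_1,r]$ is attained at $1/\omega_1$, at $r$, or at $1/\omega_2$ if that point lies in the interval. Its value at $r$ exceeds $r^{-\kappa/2}U_-(r)^{1/2}$. The remaining values give the stated formula. ∎

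**Proof of Corollary 1:** If $\omega r\le1$, Proposition 2 gives a consistent test, because $r^{-\kappa/2}\le n^{1/2}$. Otherwise

$$N_-=N_+=\min\{\omega^\kappa,r^{-\kappa/2}(\omega r)^{1+\beta/2}\},\qquad\omega\asymp n^x .$$

This is polynomially smaller than $n$ when $x<x^*$ and polynomially larger when $x>x^*$. For $\theta\le c_0$, Propositions 2 and 1 give the two conclusions. ∎
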